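# The Price of Splitting the Expert Cache across Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expert cache of a Mixture-of-Experts model can be shared by its $\ell$ layers or split into fixed quotas. Angelopoulos, Marchal, Obrecht and Simon showed that splitting can be arbitrarily bad on adversarial inputs. Their simulations also show a loss for offline optima on statistically identical layers. We determine how large this loss can be when each layer draws its requests independently from a fixed distribution.

If the layers have the same distribution and $\ell$ divides the cache size, the worst-case loss is exactly $\rho=2.6783\ldots$, the larger root of $e^{\rho-1}=2\rho$. For arbitrary distributions and cache sizes, the best split loses a factor $(2+o(1))\ln\ell$ in the worst case, and $\ell-1$ extra slots reduce the loss to at most $\rho$. The main step concerns classical paging: we show that a working-set formula approximates the miss rate of Belady's algorithm within the sharp factor $\rho$, for every distribution and cache size.

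## 1 Introduction

A Mixture-of-Experts (MoE) language model generates a token by visiting its layers in order and activating a few experts in each. When fast memory cannot hold all the experts, it acts as a cache. Angelopoulos et al. [1] model this as *layered paging*: there are $\ell$ layers of $n$ pages, requests visit the layers cyclically, and the cache has $k$ slots.

A common design gives every layer a fixed quota [5]. Such a design has unbounded competitive ratio [1, Theorem 1], because an adversary can concentrate the demand for space in one layer. However, the simulations in [1, Section 5.3] show a loss that this argument does not explain. There, all layers follow the same Zipf law, and both the shared and the split cache are managed by Belady's optimal offline rule. The split cache still misses up to 1.8 times as often in one experiment, and up to 3 times as often in another. This suggests the following question.

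*When requests are random and the future is known, how much can be lost by splitting the cache among the layers? Is the loss bounded independently of the distribution, the cache size and the depth of the model?*

### 1.1 Contribution

Throughout, $\alpha\in(1.67834,1.67835)$ is the positive solution of $(1+\alpha)e^{-\alpha}=1/2$, and
$$\rho=1+\alpha=e^{\alpha}/2=2.6783\ldots$$

Section 2 defines the model and recalls a lower bound on the offline miss rate in terms of working sets. In Section 3 we prove that, for a single layer, this bound is accurate within a factor $\rho$, and that this factor is attained (Theorem 1).

Section 4 answers the question above.

- For identical layers and $\ell\mid k$, the even split loses at most a factor $\rho$. No smaller constant is valid, even for the best split and three experts per layer (Theorem 2).
- For arbitrary layers, some split of $k+\ell-1$ slots is within a factor $\rho$ of a shared cache of size $k$ (Theorem 3).
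- Without extra slots, the worst-case loss of the best split is $(2+o(1))\ln\ell$. The lower bound uses identical layers, so the divisibility assumption in Theorem 2 cannot be dropped (Theorem 4).

The upper bounds allow arbitrary dependence between layers. This is relevant to MoE models, where the experts chosen for one token are correlated.

### 1.2 Related Work

Belady's rule [2] is optimal for a cache of fixed size. Its counterpart for a cache constrained only in average size is VMIN, due to Prieve and Fabry [8]. Working sets were introduced by Denning [4]. Fagin [7] obtained asymptotic formulas for the miss rates of LRU and VMIN under independent references. Tan et al. [10] compare pooled and separated LRU caches as the cache size grows, for heavy-tailed distributions. We compare offline optima, for all distributions and all quotas. For MoE models, a recent empirical comparison of global and per-layer caches appears in [9].

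The closest theoretical work is by Chawla and Christou [3]. They study weighted caching with independent requests and next-arrival predictions, using an *ex-ante relaxation* in which the capacity constraint holds only on average. For unit weights, that relaxation is the dual of the working-set bound used here. They obtain a ratio of 42 when requested pages may bypass the cache, and 15.75 in the standard model using a strengthened relaxation.

That such relaxations lose only a constant factor is thus already known, in a more general setting. Theorem 1 determines the exact constant for unit weights. Dividing the pages into groups with one absent page each also appears in [3], and our proof of Theorem 4 forms groups from the same fractional solution. The sharp constant requires a different schedule, with one more group than there are absent pages, together with a coupon collector inequality.

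## 2 Layered Paging with Independent References

### 2.1 Shared and Split Caches

A *round* consists of one request to each of the layers $1,\dots,\ell$, in this order. A requested page must be in the cache when it is served, and loading a page costs 1. Caches start empty. We allow schedules to load pages at any time, since postponing each load until it is needed never increases the cost.

Layer $j$ has a distribution $p^{(j)}$ on its $n$ pages, with positive entries. Its requests in successive rounds are independent samples from $p^{(j)}$. We assume nothing else about the joint law of the layers.

Let $\mathrm{OPT}_N$ be the optimal offline cost of the first $N$ rounds with a shared cache of size $k$, and put
$$\mathrm{opt}(k)=\liminf_{N\to\infty}\mathbb E(\mathrm{OPT}_N)/N .$$
For a single layer with distribution $p$ and $c\ge1$ slots, we denote this rate by $B(p,c)$. In that case $\mathbb E(\mathrm{OPT}_N)$ is subadditive, so $B(p,c)$ is both the limit and the infimum of $\mathbb E(\mathrm{OPT}_N)/N$.

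**Definition 1.** For $k\ge\ell$, the miss rate of the best split cache is
$$\mathrm{dist}(k)=\min\Big\{\sum_{j=1}^\ell B(p^{(j)},c_j)\ :\ c_j\in\mathbb Z_{\ge1},\ \sum_j c_j\le k\Big\}.$$

### 2.2 The Working-Set Bound

For a distribution $p$ and reals $T,x>0$, let
$$W_p(T)=\sum_i\big(1-e^{-p_iT}\big),\qquad V(p,x)=\sup_{T>0}\frac{W_p(T)-x}{T}.$$
We write $W_j$ for $W_{p^{(j)}}$. The next lemma is the usual argument that counts distinct pages in a window.

**Lemma 1.** *For every $T>0$, we have $T\cdot\mathrm{opt}(k)\ge\sum_jW_j(T)-k$.*

*Proof.* Cut the rounds into consecutive blocks whose lengths are independent Poisson variables of mean $T$, independent of the requests. A page of probability $p_i$ occurs in a given block with probability $1-e^{-p_iT}$. At most $k$ of the distinct pages in a block are cached when it begins. Hence the first $b$ blocks cost at least $b(\sum_jW_j(T)-k)$ in expectation.

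For $b=\lfloor N/T\rfloor$, their total length differs from $N$ by $O(\sqrt N)$ in expectation. Each additional round changes the optimal cost by at most $\ell$. Divide by $N$ and let $N\to\infty$. ∎

For upper bounds we work in continuous time. Given a *scale* $T>0$, let the pages of a layer be requested by independent Poisson processes of rates $\lambda_i=p_iT$. The resulting page sequence is i.i.d. with law $p$, and is independent of the number of requests in $[0,t]$, whose mean is $Tt$. Consequently:

$$\text{a schedule with $c$ slots and expected cost at most $\mu t+o(t)$ on $[0,t]$ gives } T\,B(p,c)\le\mu. \tag{1}$$

## 3 Analysis of a Single Layer

The main result of this section is that Lemma 1 is accurate for one layer.

**Theorem 1.** *For every distribution $p$ on $n$ pages and every integer $1\le c<n$,*
$$V(p,c)\le B(p,c)\le\rho\,V(p,c).$$
*The second inequality is an equality for $p=(\frac12,\frac12)$ and $c=1$.*

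The theorem reduces the estimation of Belady's miss rate to a maximization in one variable. Its use for layered paging comes from the fact that working-set sizes add up over layers.

We need some notation for the proof. Fix a scale, and let $\xi_i$ be independent exponential variables of rates $\lambda_i$. For a nonempty group $G$ of pages, define
$$\tau(G)=\mathbb E\Big(\max_{i\in G}\xi_i\Big),\qquad \nu(G)=\frac1{\tau(G)},\qquad S(G)=\sum_{i\in G}e^{-\lambda_i}.$$
We call $\tau(G)$ the *cover time* of $G$. Let $m=n-c$. For a partition of the pages into groups $G_0,\dots,G_m$, we abbreviate these quantities as $\tau_g,\nu_g,S_g$. Then
$$W_p(T)-c=(1-S_0-S_1)+\sum_{g=2}^m(1-S_g).\tag{2}$$

We first bound the miss rate in terms of the $\nu_g$. We then relate $\nu_g$ to $S_g$, and finally choose the partition and the scale.

### 3.1 A Relay Schedule

Define
$$F(\nu_0,\dots,\nu_m)=\sum_g\nu_g-\frac{\sum_g\nu_g^2}{\sum_g\nu_g}.$$

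**Lemma 2.** *For every partition into $m+1$ nonempty groups, $T\,B(p,c)\le F(\nu_0,\dots,\nu_m)$.*

*Proof.* At any time, one group is *resting* and is entirely cached. Every other group $g$ has a nonempty set $A_g\subseteq G_g$ of *pending* pages. The page of $A_g$ whose next request comes last is absent, and the rest of $G_g$ is cached. This uses $n-m=c$ slots.

A request to a pending page removes it from its set $A_g$. A miss occurs exactly when some $A_g$ becomes empty. Group $g$ then starts resting. The group $h$ that was resting sets $A_h=G_h$ and gives up its page whose next request comes last.

The state $(h,(A_g)_{g\ne h})$, where $h$ is the resting group, is a finite Markov chain. We compute a stationary law. Consider one run of a pending set from $G_g$ to $\emptyset$, and let $t_g(A)$ be the expected time it spends at the nonempty set $A$. Write $\lambda(A)=\sum_{i\in A}\lambda_i$. The probability of visiting $A$ is
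$$\lambda(A)\,t_g(A)=\mathbf 1_{A=G_g}+\sum_{i\in G_g\setminus A}\lambda_i\,t_g(A\cup\{i\}).\tag{3}$$
Moreover,
$$\sum_{i\in G_g}\lambda_i\,t_g(\{i\})=1,\qquad\sum_At_g(A)=\tau_g.\tag{4}$$

Give the state $(h,(A_g)_{g\ne h})$ the weight $\prod_{g\ne h}t_g(A_g)$. The flow out of it is its weight times $\sum_{g\neq h}\lambda(A_g)$. Expand the term of each $g$ using (3).

- The sum in (3) gives the flow from the states in which $A_g$ has one more page.
- The indicator contributes $\prod_{g'\ne g,h}t_{g'}(A_{g'})$ when $A_g=G_g$. By (4), this is the flow from the states in which $g$ rests and $h$ has one pending page.

These are all the incoming transitions, so the weights are stationary.

Let $\Lambda=\sum_g\nu_g$. By (4), after normalization, group $h$ rests with probability $\nu_h/\Lambda$. Conditionally on this, each group $g\ne h$ misses at mean rate $\nu_g$. The stationary miss rate is therefore $\sum_h\nu_h(\Lambda-\nu_h)/\Lambda=F(\nu_0,\dots,\nu_m)$. Draw the initial state from the stationary law, independently of the requests, at a loading cost of $c$. The lemma follows from (1). ∎

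### 3.2 A Coupon Collector Inequality

A single page satisfies $S=e^{-\nu}$. The next lemma compares an arbitrary group with a single page of the same cover time.

**Lemma 3.** *If $\nu(G)\ge3/2$, then $S(G)\le e^{-\nu(G)}$.*

*Proof.* We prove the following claim: if $S(G)=e^{-a}$ with $a\ge3/2$, then $\tau(G)\ge1/a$. This suffices. Indeed, if $S(G)>e^{-\nu(G)}$, we can multiply all rates by some $s>1$ so that the sum becomes $e^{-\nu(G)}$. The claim then gives $\tau(G)/s\ge\tau(G)$, a contradiction.

Put $u_i=\lambda_i-a$ and $w_i=e^{-u_i}$. Then $\sum_iw_i=1$ and $u_i\ge0$. The variables $U_i=1-e^{-\lambda_i\xi_i}$ are independent and uniform. Let $I$ be the index maximizing $U_i^{1/w_i}$, as in the weighted sampling rule of [6]. Since $\mathbb P(I=i\mid U_i=v)=v^{1/w_i-1}$, we get
$$\tau(G)\ge\mathbb E(\xi_I)=\sum_i\frac1{\lambda_i}\int_0^1-\ln(1-v)\,v^{1/w_i-1}\,dv=\sum_i\frac{w_i\,H(1/w_i)}{a+u_i}.$$
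Here $H(x)=\sum_{d\ge1}\frac{x}{d(d+x)}$ interpolates the harmonic numbers.

Let $K(u)=H(e^u)$. At $x=e^u$, its derivative is
$$x\sum_{d\ge1}\frac1{(d+x)^2}=\int_0^\infty e^{-s}\,\frac{s/x}{e^{s/x}-1}\,ds .$$
This increases with $x$, so $K$ is convex. We have $K(0)=1$, $K'(0)=\pi^2/6-1$ and $K(\ln2)=3/2$. As $1/a\le2/3$, convexity gives
$$K(u)-1-\frac ua\ \ge\ \begin{cases}-0.022\,u&\text{for }u\ge0,\\ \phantom{-}0.054\,u&\text{for }u\ge\ln2.\end{cases}$$
Now
$$a\,\tau(G)-1\ge\sum_iw_i\,\frac a{a+u_i}\Big(K(u_i)-1-\frac{u_i}a\Big).$$
If every $w_i$ is at most $1/2$, all terms are nonnegative. Otherwise exactly one index, say 1, has $w_1>1/2$. Its term is at least $-0.022\,w_1u_1\ge-0.022(1-w_1)$. Every other index has $u_i\ge\ln 2$, and hence $au_i/(a+u_i)>0.47$. Their terms sum to at least $0.054\cdot0.47\,(1-w_1)\ge0.025(1-w_1)$. The total is nonnegative. ∎

### 3.3 Choosing the Groups and the Scale

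Process the pages in nondecreasing order of probability. Put the first $m+1$ pages in separate groups, and add each later page to a group of currently smallest cover time. This partition does not depend on the scale. Number the final groups so that $\tau_0\le\tau_1\le\dots\le\tau_m$.

**Lemma 4.** *Let $G$ be a group with $d\ge2$ pages, let $z$ be its last added page, and let $G'=G\setminus\{z\}$. Then $1/\lambda_z\le\tau(G')\le\tau_0$ and $\tau(G)\le\frac32\tau(G')$. If $d\ge3$, then $\tau(G)\le\frac{11}9\tau(G')$.*

*Proof.* When $z$ was added, $G'$ had the smallest cover time. Cover times only grow, so $\tau(G')\le\tau_0$.

Let $\gamma$ be the probability that $\xi_z$ is the largest variable in $G$. By memorylessness, $\tau(G)=\tau(G')+\gamma/\lambda_z$. All rates in $G'$ are at most $\lambda_z$. Comparing with the case of equal rates gives $\gamma\le1/d$ and $\tau(G')\ge H(d-1)/\lambda_z$. Hence $\tau(G)/\tau(G')\le1+1/(d\,H(d-1))$, which gives both bounds. ∎

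Write $a=\nu_0$, $b=\nu_1$ and $r=a/b\ge1$. The ratio $r$ does not depend on the scale. We choose $T$ as follows.

| Case | Range of $r$ | Condition defining $T$ |
|---|---|---|
| I | $1\le r\le 9/4$ | $2ab/(a+b)=\alpha$ |
| II | $9/4<r\le5$ | $b=1$ |
| III | $r>5$ | $b=1/2$ |

In every case $a\ge\alpha>3/2$, so Lemma 3 gives $S_0\le e^{-a}$. By Lemma 4, in Cases II and III the groups $G_1,\dots,G_m$ are singletons.

We now compare $F$ with (2), term by term.

**Lemma 5.** *We have $F(\nu_0,\nu_1)=\dfrac{2ab}{a+b}\le\rho\,(1-S_0-S_1)$.*

*Proof.* *Case I.* Since $\rho(1-2e^{-\alpha})=\alpha$, we must show that $S_0+S_1\le2e^{-\alpha}$. Let $f(y)=e^{-1/y}$, and let
$$\varphi(y)=e^{-\alpha}(1-\alpha+\alpha^2y)$$
be its tangent at $1/\alpha>1/2$. The function $f$ is concave on $[1/2,\infty)$, so $f\le\varphi$ there. It is convex on $(0,1/2]$, and $f(0.366)<0.0651<0.0658<\varphi(0.366)$. Therefore
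$$f(y)\le\varphi(y)\quad\text{for all }y\ge0.366.\tag{5}$$

By the choice of scale, $\tau_0+\tau_1=2/\alpha$ and $\tau_0\ge8/(13\alpha)>0.366$. Thus $S_0\le f(\tau_0)\le\varphi(\tau_0)$. Since $\varphi(\tau_0)+\varphi(\tau_1)=2e^{-\alpha}$, it remains to prove $S_1\le\varphi(\tau_1)$.

If $|G_1|=1$, this is (5). If $|G_1|\ge3$, Lemma 4 gives $r\le11/9$. Then $b=\alpha(1+1/r)/2\ge10\alpha/11>3/2$, and we apply Lemma 3 followed by (5).

Suppose finally that $G_1$ has two pages, of rates $\lambda'\le\lambda$. Put $q=1+\lambda/\lambda'\ge2$, so that
$$\tau_1=\frac1{\lambda'}+\frac1{q\lambda}.$$
By Lemma 4, $1/\lambda'\ge\frac23\tau_1\ge\frac2{3\alpha}>0.366$, so $e^{-\lambda'}\le\varphi(1/\lambda')$. The slope of $\varphi$ is $\alpha^2e^{-\alpha}$. It is therefore enough to show
$$q\lambda e^{-\lambda}\le\alpha^2e^{-\alpha}.\tag{6}$$
Lemma 4 also gives $\tau_0\ge1/\lambda'$. Hence
$$\frac{2\lambda}\alpha=\lambda(\tau_0+\tau_1)\ge2(q-1)+\frac1q\ge\frac{5q}4,$$
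where the last step is $(3q-2)(q-2)\ge0$. So $q\le8\lambda/(5\alpha)$ and $\lambda\ge5\alpha/4>2$. Since $\lambda^2e^{-\lambda}$ decreases for $\lambda\ge2$,
$$q\lambda e^{-\lambda}\le\frac8{5\alpha}\lambda^2e^{-\lambda}\le\frac52\,\alpha\,e^{-5\alpha/4}.$$
This implies (6), because $\alpha e^{\alpha/4}>2.55$.

*Case II.* Here $S_0\le e^{-r}$ and $S_1=e^{-1}$. It suffices to show
$$\rho(1+r)e^{-r}+2r-\rho(1-e^{-1})(1+r)\le0 .$$
The left side is convex for $r\ge1$. It is below $-0.08$ at $r=9/4$ and below $-0.04$ at $r=5$.

*Case III.* Here $S_0\le e^{-r/2}$ and $S_1=e^{-1/2}$. It suffices to show
$$\rho(1+r)e^{-r/2}+r-\rho(1-e^{-1/2})(1+r)\le0 .$$
Since $\rho(1-e^{-1/2})>1.0538$, the left side decreases for $r\ge1$. At $r=5$ it is less than $1.3192+5-6\cdot1.0538<0$. ∎

**Lemma 6.** *For $2\le g\le m$, the increment $\Delta_g=F(\nu_0,\dots,\nu_g)-F(\nu_0,\dots,\nu_{g-1})$ is at most $\rho(1-S_g)$.*

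*Proof.* Put $\nu=\nu_g$, $\Lambda=\sum_{h<g}\nu_h$ and $Q=\sum_{h<g}\nu_h^2$. Then $\nu\le b$, $\Lambda\ge a+b$ and $Q\le a\Lambda$. The ratio $(\Lambda+a)/(\Lambda+\nu)$ is nonincreasing in $\Lambda$, so
$$\Delta_g=\nu\,\frac{\Lambda+Q/\Lambda}{\Lambda+\nu}\le\nu\,\frac{2a+b}{a+b+\nu}\le\frac{2a\nu}{a+\nu}.\tag{7}$$

Suppose that $|G_g|\ge2$. Then we are in Case I, and (7) gives $\Delta_g\le2ab/(a+b)=\alpha$. Write $G_g=G'\cup\{z\}$ as in Lemma 4. Both $\nu(G')$ and $\lambda_z$ are at least $a\ge\alpha$. By Lemma 3, $S_g\le2e^{-\alpha}$, and so $\rho(1-S_g)\ge\alpha$.

Suppose that $|G_g|=1$, so that $S_g=e^{-\nu}$. The function $\psi(x)=x/(1-e^{-x})$, with $\psi(0)=1$, is increasing and convex. By (7), it suffices to show
$$\psi(x)(2a+b)\le\rho\,(a+b+x)\quad\text{for }0\le x\le b.$$
By convexity we need only check the endpoints. The case $x=0$ holds because $\rho>2$. At $x=b$ we need $\psi(b)\frac{2r+1}{r+2}\le\rho$. In Cases I, II and III respectively, the left side is at most
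$$\tfrac{22}{17}\,\psi(\alpha)<2.671,\qquad\tfrac{11}7\,\psi(1)<2.49,\qquad2\,\psi(\tfrac12)<2.55 .$$
All three are below $\rho$. ∎

*Proof (Theorem 1).* The lower bound is Lemma 1 with $\ell=1$. For the partition and scale chosen above, Lemmas 2, 5 and 6 together with (2) give
$$T\,B(p,c)\le F(\nu_0,\nu_1)+\sum_{g=2}^m\Delta_g\le\rho\,(W_p(T)-c)\le\rho\,T\,V(p,c).$$

For $p=(\frac12,\frac12)$ and $c=1$ we have $B(p,c)=1/2$. The function $(1-2e^{-T/2})/T$ is maximized at $T=2\alpha$, where it equals $1/(2\rho)$. ∎

## 4 The Price of Splitting

### 4.1 Identical Layers

We begin with layers that follow a common law, as in the synthetic experiments of [1].

**Theorem 2.** *If all layers have distribution $p$ and $k=c\ell$ for an integer $c\geq 1$, then*
$$\mathrm{dist}(k)\le\ell\,B(p,c)\le\rho\cdot\mathrm{opt}(k).$$
*For every $\rho'<\rho$ there is such an instance, with independent layers, $n=3$ and $c=2$, on which $\mathrm{dist}(k)>\rho'\cdot\mathrm{opt}(k)$.*

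In particular, on identical layers, a long-run ratio of 3 for the even split is possible only when $k/\ell$ is not an integer.

*Proof.* The upper bound is trivial if $c\ge n$. Otherwise, Lemma 1 gives $\mathrm{opt}(k)\ge\ell\,V(p,c)$, and we apply Theorem 1.

For the lower bound, take independent layers with $p=(1-2\varepsilon,\varepsilon,\varepsilon)$, where $\varepsilon<1/3$, and $k=2\ell$. Each layer has one *frequent* page and two *rare* pages.

*The split cache.* In one layer, consider two consecutive rare requests that name different pages and are separated by at least one frequent request. With two slots, there is a miss after the first of them and no later than the second. Such pairs occur at rate $2\varepsilon\cdot\frac12(1-2\varepsilon)$. Thus $B(p,2)\ge\varepsilon(1-2\varepsilon)$.

Also $B(p,1)=4\varepsilon-6\varepsilon^2\ge2\varepsilon$. Hence $B(p,c')\ge(3-c')\,\varepsilon(1-2\varepsilon)$ for every $c'\ge1$. Summing over the layers,
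$$\mathrm{dist}(2\ell)\ge\ell\,\varepsilon(1-2\varepsilon).\tag{8}$$

*The shared cache.* Fix $0<\theta<\alpha$ and let $D=\lfloor\theta/\varepsilon\rfloor$. Call a rare page *wanted* in round $u$ if it is requested in rounds $s$ and $t$ with $s\le u\le t$ and $t-s\le D$. We allow $s=t$. The probability of being wanted is at most
$$\varepsilon+\sum_{d=2}^D(d-1)\,\varepsilon^2(1-\varepsilon)^{d-1}.$$
As $\varepsilon\to0$, this tends to $1-(1+\theta)e^{-\theta}<1/2$. So for some $\delta>0$ and all small $\varepsilon$, it is at most $1/2-\delta$.

Call a round *good* if at most $\ell$ rare pages are wanted in it, and *bad* otherwise. The layers contribute independent counts in $[0,2]$. By Chebyshev's inequality, a round is bad with probability at most $1/(4\delta^2\ell)$.

During a good round, cache all frequent pages and all wanted pages. These include every request of the round. Serve a bad round on demand. A bad round costs at most $\ell$, and restoring the cache afterwards costs at most $2\ell$.

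Between good rounds $u-1$ and $u$, we load only the newly wanted pages. Such a page is requested in round $u$ and in none of the preceding $D$ rounds. Therefore
$$\mathrm{opt}(2\ell)\le2\ell\,\varepsilon(1-\varepsilon)^D+\frac3{4\delta^2}.\tag{9}$$
Let $\ell\to\infty$, then $\varepsilon\to0$, and then $\theta\to\alpha$. The ratio of the bounds (8) and (9) tends to $e^\alpha/2=\rho$. ∎

### 4.2 Arbitrary Layers and Cache Sizes

We now allow different distributions and any $k$ with $\ell\le k<n\ell$. For a page $i$ of layer $j$, put
$$\lambda_i=p_i^{(j)}T,\qquad\eta_i=(1+\lambda_i)e^{-\lambda_i}.$$
We call $\eta_i$ the *mass* of page $i$. It decreases continuously from 1 to 0 as $T$ grows. Choose $T$ so that the masses of all pages sum to $n\ell-k$. The numbers
$$x_j=W_j(T)-TW_j'(T)=\sum_{i\text{ in layer }j}(1-\eta_i)$$
then lie in $(0,n)$ and sum to $k$. Lemma 1 becomes
$$T\cdot\mathrm{opt}(k)\ge T\sum_jW_j'(T)=\sum_i\lambda_ie^{-\lambda_i}.\tag{10}$$

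If we may round every $x_j$ up, the constant $\rho$ is preserved.

**Theorem 3.** *For arbitrary distributions, $\mathrm{dist}(k+\ell-1)\le\rho\cdot\mathrm{opt}(k)$.*

*Proof.* The quotas $c_j=\lceil x_j\rceil$ are positive and sum to at most $k+\ell-1$. By concavity, $W_j(t)\le x_j+tW_j'(T)$ for all $t>0$, so $V(p^{(j)},c_j)\le W_j'(T)$. Theorem 1 gives $B(p^{(j)},c_j)\le\rho W_j'(T)$, which also holds trivially if $c_j=n$. Sum over $j$ and use (10). ∎

Without the extra slots, some quotas must be rounded down, and the loss grows with the depth.

**Theorem 4.** *Let $R_\ell$ be the supremum of $\mathrm{dist}(k)/\mathrm{opt}(k)$ over all instances with $\ell\ge2$ layers and $\ell\le k<n\ell$. Then $R_\ell\ge2H(\ell-1)$, and $R_\ell=(2+o(1))\ln\ell$ as $\ell\to\infty$.*

*Proof.* *Lower bound.* Take independent layers with $p=(1-\varepsilon,\varepsilon)$, and $k=2\ell-1$. Every split leaves some layer with one slot, so $\mathrm{dist}(k)\ge2\varepsilon(1-\varepsilon)$.

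A shared cache can hold everything but one rare page. On a miss, it evicts the rare page of another layer whose next request comes last. The next miss is then at least $M-1$ rounds away, where $M$ is the maximum of $\ell-1$ independent geometric variables of parameter $\varepsilon$. Successive values of $M$ are independent, and $\mathbb E(M)\ge H(\ell-1)/\ln\frac1{1-\varepsilon}$. By the renewal theorem, $\mathrm{opt}(k)\le1/(\mathbb E(M)-1)$. Let $\varepsilon\to0$.

*Upper bound.* Let $\ell$ be large enough that $\theta=\ln\ln\ell\ge\alpha$. Call a page *cold* if $\lambda_i\le\theta$, and *hot* otherwise. Hot pages have mass below $1/2$. Put
$$s=\max\{0,\ n\ell-k-\#\{\text{cold pages}\}\}.$$
Since all masses are at most 1,
$$s\le\sum_{i\text{ hot}}\eta_i\le\Big(1+\frac1\theta\Big)\sum_{i\text{ hot}}\lambda_ie^{-\lambda_i}.\tag{11}$$

We first form groups. Let $\delta=1/(2\ell)$. Within each layer, repeatedly extract an inclusion-minimal set of hot pages of total mass at least $\delta$. Each set has mass below $\delta+1/2\le1$. The leftover mass, over all layers, is below $\ell\delta=1/2$. By (11) we obtain at least $s$ sets, and we keep exactly $s$ of them as groups.

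Let $G$ be one of these groups, and let $\beta=1/\ln\ell$. Since $e^{\beta\lambda}\ge\beta(1+\lambda)$, we have $\sum_{i\in G}e^{-(1-\beta)\lambda_i}\ge\beta\delta$. Lemma 3, applied to the rates $(1-\beta)\lambda_i$, gives $(1-\beta)\nu(G)\le\max\{\frac32,\ln\frac1{\beta\delta}\}$. Thus
$$\nu(G)\le\nu^*:=\frac{\ln(2\ell\ln\ell)}{1-\beta}=(1+o(1))\ln\ell .$$

Make each cold page a singleton group as well. There are now at least $n\ell-k$ disjoint groups. If layer $j$ contains $m_j$ of them, give it $c_j=n-m_j$ slots. This uses at most $k$ slots. Assign to layer $j$ the budget
$$\frac2T\sum_{G\text{ in layer }j}\nu(G).$$

Suppose that $c_j\ge1$. Keep one page of each group out of the cache, namely the one whose next request comes last. When that page is requested, serve it by evicting any cached page of the layer. Then choose the group's new absent page by the same rule, and reach the new configuration with at most one more load. For a group $G$, these events form a renewal process of rate $\nu(G)$. By (1), $B(p^{(j)},c_j)$ is at most the budget.

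Suppose that $c_j=0$. Then all pages of the layer are singleton groups, so its budget is exactly 2. Give it an unused slot if there is one. Otherwise, since $k\ge\ell$, we can take a slot from a layer that has at least two. A layer with a slot misses at most once per round, so this budget pays for both the receiver and the donor. Repeating this makes all quotas positive.

Summing the budgets, and using $\lambda_i\le e^\theta\lambda_ie^{-\lambda_i}$ for cold pages together with (11), we obtain
$$T\cdot\mathrm{dist}(k)\le2\sum_{i\text{ cold}}\lambda_i+2s\nu^*\le2\max\Big\{\ln\ell,\ \Big(1+\frac1\theta\Big)\nu^*\Big\}\sum_i\lambda_ie^{-\lambda_i}.$$
By (10), the right side is at most $(2+o(1))\ln\ell\cdot T\cdot\mathrm{opt}(k)$, where the $o(1)$ term depends only on $\ell$. ∎

## 5 Conclusion

Under independent references, the best split cache loses to a shared one for two reasons. A shared cache can move space to the layers that currently need it, and with $\ell-1$ extra slots for the split cache this advantage is at most $\rho=2.6783\ldots$ A split cache must also use integer quotas, and without those slots the worst-case loss is $(2+o(1))\ln\ell$. For identical layers with $\ell\mid k$, no rounding is needed, and the worst-case loss is exactly $\rho$.

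Two questions remain. The first is whether $R_\ell=2H(\ell-1)$ for every $\ell\ge2$. The second concerns real routing traces, which are correlated from one token to the next and so fall outside our model: under which forms of temporal dependence does a constant bound survive?

## References

1. Angelopoulos, S., Marchal, L., Obrecht, A., Simon, B.: Cache management for Mixture-of-Experts LLMs – extended version. arXiv preprint (2025)
2. Belady, L.A.: A study of replacement algorithms for a virtual-storage computer. IBM Systems Journal 5(2), 78–101 (1966)
3. Chawla, S., Christou, D.: Stochastic weighted caching with per-request predictions. arXiv:2610.16045 (2026)
4. Denning, P.J.: The working set model for program behavior. Communications of the ACM 11(5), 323–333 (1968)
5. Eliseev, A., Mazur, D.: Fast inference of Mixture-of-Experts language models with offloading. arXiv:2312.17238 (2023)
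6. Efraimidis, P.S., Spirakis, P.G.: Weighted random sampling with a reservoir. Information Processing Letters 97(5), 181–185 (2006)
7. Fagin, R.: Asymptotic miss ratios over independent references. Journal of Computer and System Sciences 14(2), 222–250 (1977)
8. Prieve, B.G., Fabry, R.S.: VMIN – an optimal variable-space page replacement algorithm. Communications of the ACM 19(5), 295–297 (1976)
9. Si, Y., Lin, Y., Li, D., Zhang, J.: Who should own the expert cache? Kernel-managed tiering for trillion-parameter MoE inference. arXiv:2608.12103 (2026)
10. Tan, J., Quan, G., Ji, K., Shroff, N.: On resource pooling and separation for LRU caching. arXiv:1708.01673 (2017)
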